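\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\Cc}{\mathfrak{C}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\thr}{\omega^{\mathrm{thr}}}
\newcommand{\longthmtitle}[1]{\textit{(#1).}}
\newcommand{\oprocend}{\unskip\hfill$\bullet$}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\allowdisplaybreaks

\begin{document}

\title{\bf The optimal competitive ratio of transient frequency
  control\\ in linearized power networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Barrier-based controllers keep bus frequencies within safe bounds
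  using local measurements alone. We ask how much more they spend than
  a central operator who knows the future. We study the linearized
  swing equations with unsaturated actuators, frequency bounds at the
  actuated buses, and a cost equal to the priced control energy. The
  operator must respect bounds shrunk by a factor $\rho\in(0,1)$. We
  prove that the optimal cost ratio that can be guaranteed over all
  networks is exactly $1+2\kappa\rho/(1-\rho)$, where
  $\kappa\geqslant1$ is the spread of the prices relative to the
  bounds. The distributed controller of Zhang and Cort\'es, with
  thresholds set according to price, guarantees a ratio arbitrarily
  close to this value. Global information and exact forecasts over any
  fixed window do not improve it. Moreover, on each individual network
  with at least two actuated buses, the optimal ratio is at least
  $2\rho/(1-\rho)$. On such networks no finite ratio is possible
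  without a margin and, if $\kappa=1$, size, topology, inertia and
  damping change the optimal ratio by at most one. The upper bound
  extends, with an explicit loss, to sinusoidal power flows under
  conditions on angles and damping.
\end{abstract}

\section{Introduction}
Batteries and other fast resources can hold the frequency of a bus
within safe limits during a transient, and every unit of energy they
exchange has a price. A controller that reacts only to its own bus is
easy to deploy. However, its action travels through the network and
may force other controllers to act later, possibly against it. It is
natural to expect that this waste grows with the size of the network,
depends on its connectivity, and can be avoided through communication
and forecasting. This paper determines to what extent these
expectations hold in the worst case.

\subsubsection*{Literature review}
Zhang and Cort\'es~\cite{ZC18,ZC19}, building on control barrier
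functions~\cite{Ames17}, introduced a distributed controller that
guarantees frequency invariance and preserves stability. Both papers
close by asking how to incorporate economic cost, how information from
beyond the neighboring buses can reduce the control effort, and how
this effort relates to network connectivity. Their later
work~\cite{ZC-reg,ZC-mpc,ZC-bi} lowers the cost through predictive
control. The work~\cite{AD26} designs decentralized frequency filters
for inverters and bounds their distance from a centralized filter that
is itself myopic, and~\cite{Martyr18} uses optimal control as a
numerical benchmark for grid controllers. For general safety
filters,~\cite{Krstic21} establishes inverse optimality,
and~\cite{Aut26} bounds the suboptimality of a learned filter in terms
of its approximation error and realized slack. We know of no a priori
bound on the ratio between the cost of a transient frequency
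controller and the optimal cost, and of no lower bound on this ratio
valid for all controllers.

Competitive ratios are well understood for unconstrained
linear-quadratic control~\cite{GH23}. Comparing with a benchmark held
to tighter constraints is the idea of resource
augmentation~\cite{ST85,KP00}, which is also used in convex body
chasing~\cite{BBLS23}. We borrow three further ideas. Our upper bound
adapts the monotonicity argument that bounds the total variation of a
reflection term by means of an interior point~\cite{Tanaka79,Cepa98}.
Our first lower bound adapts the adversary of the mobile server
problem~\cite{FM17}, which moves unobserved and then runs away. Our
treatment of nonlinear flows uses a relative energy, as
in~\cite{Daf79}.

\subsubsection*{Statement of contributions}
We answer the three questions of~\cite{ZC18} in the sense of
competitive analysis. We use the linearized model of that paper, with
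symmetric frequency bounds at the controlled buses, no input
saturation, and a cost linear in the energy exchanged. The benchmark
knows all future power injections and keeps the frequencies within
$\rho<1$ times the safe bounds. Our main result,
Theorem~\ref{thm:main}, identifies the optimal worst-case cost ratio
as
\begin{align}\label{eq:Rstar}
  R^{*}(\rho,\kappa)\triangleq 1+\frac{2\kappa\rho}{1-\rho},
\end{align}
where $\kappa$ is the price spread defined in~\eqref{eq:kappa}.
Specifically, (i) a price-dependent tuning of the controller
of~\cite{ZC18} guarantees a ratio arbitrarily close to $R^{*}$ on
every network; (ii) no smaller ratio can be guaranteed over all
networks, even by centralized controllers with exact forecasts over
any fixed window; and (iii) on every network with at least two
controlled buses, no such controller has a ratio below
$2\rho/(1-\rho)$. The main construction is the one behind~(ii). It is
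a tapered path network that separates the momentum of a power pulse
from its energy, so that any controller pays for the former at a cheap
bus and for the latter at an expensive one. We also extend~(i) to
sinusoidal power flows, for trajectories with bounded angles and under
a damping condition, with a loss that does not involve the time
horizon or the number of buses.

\section{Preliminaries}
This section fixes notation and recalls the Kron reduction.

\subsubsection{Notation}
The vector of all ones is $\ones$. For an index set $S$, $z_S$ and
$A_{SS}$ denote the corresponding subvector and principal submatrix.
Signals vanish for negative times, $*$ denotes convolution, and
$\|f\|_1\triangleq\int_0^\infty|f(t)|\,dt$. Relations involving inputs
hold for almost every time.

\subsubsection{Graph theory}
Consider a connected undirected graph with vertex set
$\mathcal{I}=\{1,\dots,n\}$ and edge weights $b_{ij}>0$. Let $D$ be an
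edge-by-vertex incidence matrix, $Y_b$ the diagonal matrix of weights,
and $L\triangleq D^TY_bD$ the Laplacian. Let $\Cc\subseteq\mathcal{I}$
be nonempty and $\Uc\triangleq\mathcal{I}\setminus\Cc$. Then
$L_{\Uc\Uc}$ is positive definite, so each $z\in\real^{\Cc}$ has a
unique extension $\hat z\in\real^n$ with $(L\hat z)_{\Uc}=0$. The Kron
reduction~\cite{DB13} is the symmetric matrix $K$ defined by
$Kz=(L\hat z)_{\Cc}$. Since $z^TKz=\hat z^TL\hat z$, one has $K\neq0$
whenever $|\Cc|\geqslant2$.

\section{Problem statement}
Here we describe the model and the performance criterion.

\subsection{Power network model}
As in~\cite{ZC18}, buses and lines form a connected graph weighted by
the line susceptances. The angles $\theta\in\real^n$ and frequency
deviations $\omega\in\real^n$ obey
\begin{align}\label{eq:swing}
  \dot\theta=\omega,\qquad M\dot\omega=-E\omega-L\theta+u+p .
\end{align}
The inertia and damping matrices $M$ and $E$ are diagonal, with
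entries $M_i,E_i>0$. The \emph{input} $u$ is locally integrable and
vanishes outside the set $\Cc$ of controlled buses. The
\emph{injection} $p$ is piecewise continuous and constant after a
finite time, as in~\cite{ZC18}. Given $p$ and the initial state
$x_0=(\theta(0),\omega(0))$, we write $(\theta^u,\omega^u)$ for the
trajectory under~$u$.

Each bus $i\in\Cc$ has a safe bound $\bar\omega_i>0$ and an energy
price $c_i>0$. A \emph{network} $\Pc$ consists of the weighted graph,
$M$, $E$, $\Cc$, the bounds and the prices. The cost of an input and
the price spread of the network are
\begin{align}\label{eq:kappa}
  J(u)\triangleq\sum_{i\in\Cc}c_i\|u_i\|_1,\quad
  \kappa(\Pc)\triangleq
  \frac{\max_{i\in\Cc}c_i/\bar\omega_i}{\min_{i\in\Cc}c_i/\bar\omega_i}.
\end{align}
We write $J_T$ for the cost incurred on $[0,T]$. With a common bound
and unit prices, $\kappa=1$ and $J$ is the total energy exchanged by
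the actuators.

\subsection{Control goal}
For $\rho\in(0,1]$, an input $v$ is \emph{$\rho$-safe} for $(x_0,p)$
if $|\omega^v_i(t)|\leqslant\rho\bar\omega_i$ for all $i\in\Cc$ and
$t\geqslant0$. A \emph{controller with preview} $H\in[0,\infty)$ is
any map $(x_0,p)\mapsto u$ such that, for every $t$, the restriction
of $u$ to $[0,t]$ depends only on $x_0$ and on the restriction of $p$
to $[0,t+H]$. Such a controller may know the network and its entire
state, have memory, and use an exact forecast of length~$H$. We impose
two requirements, for every $p$ and every $x_0$ with
$|\omega_i(0)|\leqslant\rho\bar\omega_i$, $i\in\Cc$.

\subsubsection{Invariance requirement}
The input $u$ is $1$-safe.

\subsubsection{Cost requirement}
The inequality $J(u)\leqslant R\,J(v)$ holds for every input $v$ that
is $\rho$-safe for $(x_0,p)$.

A controller meeting both is \emph{$R$-competitive at level $\rho$}.
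We let $R_H(\Pc,\rho)$ be the infimum of all $R>0$ for which such a
controller with preview $H$ exists, with $\inf\emptyset=\infty$. The
benchmark $v$ is subject to no information constraint. In particular,
it may come from any distributed, centralized or predictive scheme
that respects the tighter bounds. Our goal is to determine $R_H$ and
to approach it with a distributed controller.

\section{Constraints on controller design}
We first give a local constraint that suffices for the cost
requirement, and then two limitations that no controller can avoid.
For inputs $u$ and $v$ with the same $(x_0,p)$, let
\begin{align*}
  \phi\triangleq\theta^u-\theta^v,\quad
  e\triangleq\omega^u-\omega^v,\quad d\triangleq u-v .
\end{align*}
Then $\phi(0)=e(0)=0$ and, whatever the injection,
\begin{align}\label{eq:error}
  \dot\phi=e,\qquad M\dot e+Ee+L\phi=d .
\end{align}

\subsection{Constraint ensuring low cost}

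\begin{lemma}\longthmtitle{Sufficient condition for low
    cost}\label{lem:upper}
  Let $v$ be $\rho$-safe and let
  $\rho\bar\omega_i<\thr_i\leqslant\ell_i$ for $i\in\Cc$. Suppose
  that, at all times and for all $i\in\Cc$,
  \begin{align}\label{eq:deadband}
    |\omega^u_i|\leqslant\ell_i,\qquad
    \omega^u_iu_i\leqslant-\thr_i|u_i| .
  \end{align}
  Then, for every $T\geqslant0$,
  \begin{align*}
    \sum_{i\in\Cc}(\thr_i-\rho\bar\omega_i)\!\int_0^T\!|u_i|
    \leqslant
    \sum_{i\in\Cc}(\ell_i+\rho\bar\omega_i)\!\int_0^T\!|v_i| .
  \end{align*}
\end{lemma}
\begin{proof}
  From~\eqref{eq:deadband} and
  $|\omega_i^v|\leqslant\rho\bar\omega_i$,
  \begin{align}\label{eq:supply}
    e_id_i\leqslant-(\thr_i-\rho\bar\omega_i)|u_i|
    +(\ell_i+\rho\bar\omega_i)|v_i| .
  \end{align}
  By~\eqref{eq:error}, the function
  $W=\frac12e^TMe+\frac12\phi^TL\phi$ satisfies
  $\dot W=e^Td-e^TEe\leqslant e^Td$. Integrate, and use $W(0)=0$ and
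  $W(T)\geqslant0$.
\end{proof}

The second condition in~\eqref{eq:deadband} says that a bus acts only
outside a deadband, and only against its own frequency deviation. It
appears in~\cite{ZC-reg} as a condition for stability.
Lemma~\ref{lem:upper} shows that it also limits the cost. Only the
benchmark can add energy to the difference of the two trajectories,
and each action of the controller removes some of it.

\subsection{Limitation on every network}
Our lower bounds start from $x_0=0$ and use \emph{scenarios}. A
scenario is a piecewise continuous pair $(p,v)$ on a bounded interval
$[0,T_0]$ such that $v$ is $\rho$-safe on that interval. We always
complete it as follows. For $t>T_0$, set $v(t)=0$, prescribe
$\omega^v(t)=\max\{0,1-(t-T_0)\}\,\omega^v(T_0)$, and read $p$ off
from~\eqref{eq:swing}. Then $p$ is eventually constant, and $v$ is
$\rho$-safe at no further cost.

\begin{proposition}\longthmtitle{Lower bound for every
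    network}\label{prop:every}
  If $|\Cc|\geqslant2$, then
  $R_H(\Pc,\rho)\geqslant2\rho/(1-\rho)$ for all $\rho\in(0,1)$ and
  $H\in[0,\infty)$.
\end{proposition}
\begin{proof}
  Let $(y,z)$ maximize $y^TKz$ subject to $|y_i|\leqslant c_i$ and
  $|z_i|\leqslant\bar\omega_i$ for $i\in\Cc$. The maximum $Q$ is
  positive because $K\neq0$. Optimality in each argument gives
  \begin{align}\label{eq:Q}
    Q=\sum_{i\in\Cc}c_i|(Kz)_i|=\sum_{i\in\Cc}\bar\omega_i|(Ky)_i| .
  \end{align}
  Fix a smooth function $a$ with $a(0)=\dot a(0)=0$,
  $0\leqslant\dot a\leqslant1$, and $\dot a(t)=1$ for $t\geqslant1$.
  Let $\xi(t)\in\real^n$ be the motion with $\xi(0)=\dot\xi(0)=0$ and
  $\xi_{\Cc}=az$ for which
  $f\triangleq M\ddot\xi+E\dot\xi+L\xi$ vanishes on~$\Uc$. The
  second-order system with the positive definite matrices
  $M_{\Uc\Uc}$, $E_{\Uc\Uc}$, $L_{\Uc\Uc}$ is exponentially stable.
  The function $(\xi-a\hat z)_{\Uc}$ solves it with the bounded
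  forcing $-(\ddot aM\hat z+\dot aE\hat z)_{\Uc}$, and so is bounded.
  Hence
  \begin{align}\label{eq:f}
    f_{\Cc}(t)=tKz+O(1).
  \end{align}

  Consider an $R$-competitive controller with preview $H$. Let $T>H$
  and $T'=T+2\rho T/(1-\rho)$. The constants in $O(\cdot)$ below do
  not depend on $T$. The pair $(p,v)=(\rho f,0)$ on $[0,T]$ is a
  scenario of zero cost, so the controller answers it with $u=0$. Now
  take
  \begin{align*}
    (p,v)=
    \begin{cases}
      (\rho f,\,-2\rho f) & \text{on }[0,T),\\
      (-\rho f,\,0) & \text{on }[T,T'].
    \end{cases}
  \end{align*}
  Here $\theta^v=-\rho\xi$, so this is also a scenario.
  By~\eqref{eq:Q} and~\eqref{eq:f}, $J(v)=\rho QT^2+O(T)$.

  The two injections agree on $[0,T)$. Thus, in the second scenario,
  $u=0$ on $[0,T-H]$ and $\theta^u(T-H)=\rho\xi(T-H)$. By invariance
  and~\eqref{eq:Q}, $(Ky)^T\omega^u_{\Cc}\geqslant-Q$ at all times.
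  Therefore, for $t\in[T,T']$,
  \begin{align*}
    (Ky)^T\phi_{\Cc}(t)\geqslant Q\big(2\rho T-(1-\rho)(t-T)\big)-O(1).
  \end{align*}
  On $[0,T']$, $e_{\Cc}=O(1)$ and $\phi_{\Cc}=O(T)$. Since
  $\phi_{\Uc}$ solves the stable system above with a forcing linear in
  $\phi_{\Cc}$, both $\phi_{\Uc}$ and $e_{\Uc}$ are $O(T)$. Multiply
  the second equation in~\eqref{eq:error} by $\hat y^T$ and integrate
  over $[T,T']$, where $d=u$. This gives
  \begin{align*}
    J(u)&\geqslant\int_T^{T'}y^Tu_{\Cc}\\
    &=\Big[\hat y^T(Me+E\phi)\Big]_T^{T'}+\int_T^{T'}(Ky)^T\phi_{\Cc}\\
    &\geqslant\frac{2\rho^2QT^2}{1-\rho}-O(T).
  \end{align*}
  Dividing by $J(v)$ and letting $T\to\infty$ yields
  $R\geqslant2\rho/(1-\rho)$.
\end{proof}

\subsection{Limitation on the worst network}
To reach~\eqref{eq:Rstar}, we use path networks whose only controlled
buses are the two ends, labeled $1$ and~$2$. Let
$g(t)\in\real^{2\times2}$ be the impulse response from $(u_1,u_2)$ to
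$(\omega_1,\omega_2)$. It is symmetric because $M$, $E$ and $L$ are.
In the network constructed next, a pulse applied at bus~$1$ leaves a
lasting frequency offset there, and yet arrives undistorted at
bus~$2$ with a prescribed gain. The network discretizes a tapered line
governed by the classical horn equation~\cite{Webster19}.

\begin{lemma}\longthmtitle{Tapered path network}\label{lem:taper}
  Let $\alpha,k,T,\epsilon>0$, let $\chi$ be smooth with support in
  $(0,1)$, and let $X(t)\triangleq\int_0^t\chi$. There exist
  $\tau\geqslant T$ and a path network with positive inertias,
  dampings and susceptances such that
  \begin{subequations}\label{eq:taper}
    \begin{align}
      |g_{11}*\chi-\chi-\alpha X|&\leqslant\epsilon
      &&\text{on }[0,T],\\
      |g_{21}*\chi-2k\chi(\cdot-\tau)|&\leqslant\epsilon
      &&\text{on }[0,\tau+T],\\
      |g_{22}*\chi-k^2\chi|&\leqslant\epsilon
      &&\text{on }[0,\tau+T].
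    \end{align}
  \end{subequations}
\end{lemma}
\begin{proof}
  \emph{Step 1: a continuous line.} For $\Lambda>\max\{T,2\}$, set
  $\tau=\Lambda+\Lambda^2$. Let $r$ be affine on $[0,\Lambda]$ and on
  $[\Lambda,\tau]$, with
  \begin{align*}
    r(0)=1,\qquad r(\Lambda)=1+\alpha\Lambda,\qquad r(\tau)=k .
  \end{align*}
  Denote its second slope by $-\alpha'$ and let
  $\beta=(\alpha+\alpha')/r(\Lambda)$. Both $\alpha'$ and $\beta$ are
  $O(1/\Lambda)$, and we take $\Lambda$ so large that they lie in
  $(0,1]$. For $\operatorname{Re}s\geqslant1$, consider on
  $x\in[0,\tau]$ the problem
  \begin{align}\label{eq:line}
    \omega_x=-sr^2F,\qquad F_x=-sr^{-2}\omega,
  \end{align}
  with $F(0)=u_1$ and $F(\tau)=-u_2$.

  Put $\psi=rF$, so that $\omega=(r_x\psi-r\psi_x)/s$.
  Then~\eqref{eq:line} says that $\psi_{xx}=s^2\psi$ for
  $x\neq\Lambda$, that $\psi$ is continuous, and that $\psi_x$ jumps
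  by $-\beta\psi$ at $\Lambda$. Write
  \begin{align*}
    \psi(x)=
    \begin{cases}
      a_1e^{-sx}+a_2e^{-s(\Lambda-x)}, & x\leqslant\Lambda,\\
      a_3e^{-s(x-\Lambda)}+a_4e^{-s(\tau-x)}, & x\geqslant\Lambda.
    \end{cases}
  \end{align*}
  With $m_1=e^{-s\Lambda}$, $m_2=e^{-s\Lambda^2}$ and
  $\Gamma=\beta/(2s-\beta)$, the boundary and interface conditions
  read
  \begin{align*}
    a_1&=u_1-m_1a_2,\qquad a_4=-ku_2-m_2a_3,\\
    a_2&=\Gamma m_1a_1+(1+\Gamma)m_2a_4,\\
    a_3&=(1+\Gamma)m_1a_1+\Gamma m_2a_4 .
  \end{align*}
  Since $|\Gamma|\leqslant1$ and
  $|m_2|\leqslant|m_1|\leqslant e^{-2}$, eliminating $a_1$ and $a_4$
  leaves a contraction for $(a_2,a_3)$. The solution is therefore
  unique and analytic in $s$, with
  $|a_2|+|a_3|=O(|m_1u_1|+|m_2u_2|)$ uniformly in
  $\operatorname{Re}s\geqslant1$. Its end values are
  \begin{align*}
    \omega(0)&=(1+\alpha/s)u_1-2m_1a_2,\\
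    \omega(\tau)&=(k^2+k\alpha'/s)u_2+2km_2a_3 .
  \end{align*}
  Hence the matrix $G(s)$ mapping $(u_1,u_2)$ to
  $(\omega(0),\omega(\tau))$ satisfies
  \begin{align*}
    G_{11}&=1+\alpha/s+O(|m_1|^2),\\
    G_{21}&=2ke^{-s\tau}\big(1+\Gamma+O(|m_1|^2)\big),\\
    G_{22}&=k^2+k\alpha'/s+O(|m_2|^2).
  \end{align*}

  The Laplace transform $\tilde\chi$ of $\chi$ decays faster than
  every power of $|s|$ in the right half-plane. Let $h$ be the inverse
  transform of $G\tilde\chi$, taken along $\operatorname{Re}s=1$.
  Moving this line to the right shows that the three remainders
  contribute nothing before the times $2\Lambda$, $\tau+2\Lambda$ and
  $2\Lambda^2$, respectively. Now $2\Lambda>T$ and
  $2\Lambda^2>\tau+T$. Thus $h_{11}=\chi+\alpha X$ on $[0,T]$ and, on
  $[0,\tau+T]$,
  \begin{align*}
    h_{21}&=2k\big(\chi+\tfrac{\beta}{2}e^{\beta(\cdot)/2}*\chi\big)
    (\cdot-\tau),\\
    h_{22}&=k^2\chi+k\alpha'X .
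  \end{align*}
  Fix $\Lambda$ so large that $h$, in place of $g*\chi$,
  satisfies~\eqref{eq:taper} with $\epsilon/3$.

  \emph{Step 2: discretization.} Let $\tau/\Delta$ be a positive
  integer. At each $x\in\{0,\Delta,\dots,\tau\}$ place an undamped bus
  of inertia $\Delta/r(x)^2$, and join $x$ to $x+\Delta$ by a line of
  susceptance $1/(\Delta r(x)^2)$. If $F(x)$ is the flow on that line,
  the Laplace transform of~\eqref{eq:swing} from rest, with $p=0$, is
  \begin{align*}
    F(x)&=F(x-\Delta)-s\Delta\,r(x)^{-2}\omega(x),\\
    \omega(x+\Delta)&=\omega(x)-s\Delta\,r(x)^2F(x),
  \end{align*}
  with $F(-\Delta)=u_1$ and $F(\tau)=-u_2$. This is a semi-implicit
  Euler scheme for~\eqref{eq:line}, whose coefficients are Lipschitz.
  So, for fixed $s$, its transition matrix converges to that
  of~\eqref{eq:line} as $\Delta\to0$. The limiting boundary value
  problem is uniquely solvable, and hence the transfer matrix
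  $G^\Delta(s)$ of the path converges to $G(s)$ whenever
  $\operatorname{Re}s\geqslant1$.

  Expanding in the modes of the path gives
  \begin{align*}
    G^\Delta(s)=\sum_l\frac{s}{s^2+\Omega_l^2}\,z_lz_l^T,
    \quad z_l\in\real^2,\ \Omega_l\geqslant0 .
  \end{align*}
  For $s=1+\mathrm{i}y$, the inequalities
  $1+\Omega^2\leqslant2(1+y^2)(1+(\Omega\pm y)^2)$ give
  $|s^2+\Omega^2|\geqslant(1+\Omega^2)/(2|s|^2)$. So the entries of
  $G^\Delta(s)$ are bounded by $2|s|^3\operatorname{tr}G^\Delta(1)$,
  and this trace converges. By dominated convergence in the inversion
  integral, the response of the path to $\chi$ converges to $h$
  uniformly on $[0,\tau+T]$. Fix $\Delta$ so that the error is at most
  $\epsilon/3$. Finally, a sufficiently small positive damping at each
  bus changes the response on this interval by at most $\epsilon/3$.
\end{proof}

In the next proof the benchmark applies many pulses at bus~$1$, each
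at a moment when the controller is nearly idle. The offsets
accumulate, so the controller must eventually repay the pulses at
bus~$1$. This accounts for the first term of~\eqref{eq:Rstar}. It
cannot recall the waves already sent, so it must also absorb them at
bus~$2$. This accounts for the second.

\begin{proposition}\longthmtitle{Sharp lower bound}\label{prop:sharp}
  Let $\rho\in(0,1)$, $\kappa\geqslant1$, $H\in[0,\infty)$ and
  $0<R<R^*(\rho,\kappa)$. There is a path network with $\Cc=\{1,2\}$,
  $\bar\omega_1=\bar\omega_2=1$, $c_1=1$ and $c_2=\kappa$ on which no
  controller with preview $H$ is $R$-competitive at level~$\rho$.
\end{proposition}
\begin{proof}
  Replacing $(M,E,L)$ by $(aM,E,L/a)$ slows the frequency trajectories
  down by the factor $a>0$, and multiplies all costs and previews by
  $a$. It therefore suffices to treat one positive preview. We use
  $H=\eta$, where $\eta\in(0,\rho/4)$ is small. The constants in
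  $O(\eta)$ depend only on $\rho$ and~$\kappa$.

  \emph{Step 1: the network.} Choose a smooth
  $\chi:\real\to[0,1]$ supported in $[\eta,1-\eta]$, with
  $\chi(1-t)=\chi(t)$ and $\int\chi^2\geqslant1-3\eta$. Let
  $\mu=\int\chi\in[1-3\eta,1]$ and set
  \begin{gather*}
    A=\frac{2(\rho-\eta)}{1+\eta},\quad N=\lceil\eta^{-2}\rceil,\quad
    B=(R+1)AN,\\
    S=\lceil B/\eta\rceil,\quad T=N(S+1)+2,\quad
    k=\frac{1-\rho}{2\rho}.
  \end{gather*}
  Take the network and the delay $\tau$ given by Lemma~\ref{lem:taper}
  with $\alpha=\eta$ and $\epsilon=\eta/B$. Suppose it admits an
  $R$-competitive controller with preview~$\eta$.

  Given a smooth $w:[0,\tau+T]\to\real^2$ with $w(0)=0$, extend it by
  zero to the other buses and let
  \begin{align}\label{eq:pw}
    p(t)=M\dot w(t)+Ew(t)+L\int_0^tw .
  \end{align}
  Under this injection and an input $u$, the frequencies of the end
  buses are $w+g*u$. Moreover, $p$ on $[0,t]$ depends only on $w$ on
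  $[0,t]$. We describe injections through~$w$.

  \emph{Step 2: the scenarios.} Divide $[1,T-1]$ into $N$ consecutive
  blocks of length $S+1$, and call the first $S$ unit intervals of a
  block its \emph{slots}. Let $0\leqslant l\leqslant N$ and, for each
  $j\leqslant l$, let $[t_j,t_j+1]$ be a slot of block $j$. Define
  $v_2=w_2^0=0$ and
  \begin{align*}
    v_1(t)&=-A\sum_{j\leqslant l}\chi(t-t_j),\\
    w^0_1(t)&=\frac{\rho-\eta}{\mu}X(t)
    +\eta A\sum_{j\leqslant l}X(t-t_j-1),\\
    w&=(1-\vartheta)w^0+\vartheta\,(\rho\ones-g*v),
  \end{align*}
  where $\vartheta(t)=X(t-T+1)/\mu$ rises from $0$ to $1$ on
  $[T-1,T]$. Note that the $j$th pulse affects $w$ only after time
  $t_j+1$.

  We check that $v$ is $\rho$-safe on $[0,\tau+T]$.
  By~\eqref{eq:taper} and $AN\epsilon\leqslant\eta$, on $[0,T]$ the
  first entry of $w^0+g*v$ is within $\eta$ of
  \begin{align*}
    \frac{\rho-\eta}{\mu}X(t)-A\sum_{j\leqslant l}P(t-t_j),
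  \end{align*}
  where $P(t)=\chi(t)+\eta(X(t)-X(t-1))$. The function $P$ takes
  values in $[0,1+\eta]$ and vanishes outside $(0,2)$. Its translates
  have disjoint supports, on which $X(t)=\mu$. Hence the displayed
  expression has modulus at most $\rho-\eta$. The second entry of
  $w^0+g*v$ has modulus at most $\eta$ on $[0,T]$, because
  $\tau\geqslant T$. So the end frequencies under $v$,
  \begin{align*}
    w+g*v=(1-\vartheta)(w^0+g*v)+\vartheta\rho\ones,
  \end{align*}
  stay in $[-\rho,\rho]$, and they equal $\rho$ on $[T,\tau+T]$. Thus
  each list $(t_1,\dots,t_l)$ defines a scenario, with
  $J(v)\leqslant AN$. The answer $u$ of the controller to it satisfies
  \begin{align}\label{eq:budget}
    \|u_1\|_1+\|u_2\|_1+\|v_1\|_1\leqslant(R+1)J(v)\leqslant B .
  \end{align}

  \emph{Step 3: choice of the slots.} Given $t_1,\dots,t_{j-1}$,
  consider the answer to the scenario $(t_1,\dots,t_{j-1})$.
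  By~\eqref{eq:budget}, the integral of $|u_1|$ over some slot of
  block $j$ is at most $B/S\leqslant\eta$. Let $[t_j,t_j+1]$ be that
  slot. From now on, $u$ and $v$ refer to the final scenario
  $(t_1,\dots,t_N)$. Its injection agrees on $[0,t_j+1]$ with that of
  $(t_1,\dots,t_{j-1})$, so the two answers agree on
  $[0,t_j+1-\eta]$. Consequently,
  \begin{align}\label{eq:idle}
    \int\chi(t-t_j)|u_1(t)|\,dt\leqslant\eta,\qquad j=1,\dots,N .
  \end{align}
  At the end buses, $e=g*d$, and so $\chi*e=(g*\chi)*d$.
  Using~\eqref{eq:taper}, \eqref{eq:budget}, $g_{12}=g_{21}$ and
  $\epsilon B=\eta$, we obtain for $t\in[0,T]$
  \begin{align}
    (\chi*d_1)(t)+\eta(X*d_1)(t)
    &\leqslant(\chi*e_1)(t)+\eta,\label{eq:bus1}\\
    2k(\chi*d_1)(t)+k^2(\chi*u_2)(\tau+t)\hspace{-5em}&\notag\\
    &\leqslant(\chi*e_2)(\tau+t)+\eta.\label{eq:bus2}
  \end{align}

  \emph{Step 4: cost at bus $1$.} Let $y=X*d_1$. Since
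  $e_1\leqslant2$, inequality~\eqref{eq:bus1} gives
  $\dot y+\eta y\leqslant3$, with $y(0)=0$. Hence
  $y(T)\leqslant3/\eta\leqslant3\eta N$. On the other hand,
  $0\leqslant X\leqslant\mu$, and $X(T-t)=\mu$ on the support of
  $v_1$. So $y(T)\geqslant\mu(\mu AN-\|u_1\|_1)$. Together these give
  \begin{align}\label{eq:cost1}
    \|u_1\|_1\geqslant N\big(2\rho-O(\eta)\big).
  \end{align}

  \emph{Step 5: cost at bus $2$.} Take $t=t_j+1$ in~\eqref{eq:bus2}.
  On $[T,\tau+T]$ we have $\omega_2^v=\rho$, and so
  $e_2\leqslant1-\rho$. Thus the right-hand side is at most
  $1-\rho+\eta$. By the symmetry of $\chi$ and~\eqref{eq:idle},
  \begin{align*}
    (\chi*d_1)(t_j+1)\geqslant A\int\chi^2-\eta=2\rho-O(\eta).
  \end{align*}
  Therefore
  \begin{align*}
    \int_{\tau+t_j}^{\tau+t_j+1}|u_2|
    &\geqslant\frac{4k\rho-(1-\rho)}{k^2}-O(\eta)\\
    &=\frac{4\rho^2}{1-\rho}-O(\eta).
  \end{align*}
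  These $N$ intervals are disjoint. Summing over them and
  using~\eqref{eq:cost1},
  \begin{align*}
    J(u)\geqslant2\rho N\big(R^*(\rho,\kappa)-O(\eta)\big).
  \end{align*}
  Since $J(v)\leqslant2\rho N$, we get
  $R\geqslant R^*(\rho,\kappa)-O(\eta)$. This is a contradiction for
  small~$\eta$.
\end{proof}

\section{Distributed controller design and analysis}
We now show that a distributed controller matches
Proposition~\ref{prop:sharp}, and then examine nonlinear power flows.

\subsection{Controller synthesis and optimality}
We keep the feedback law of~\cite{ZC18} and choose its parameters so
that each bus lets its frequency exceed the benchmark's bound by an
amount proportional to its price. For $\rho,\varepsilon\in(0,1)$, let
$\sigma\triangleq(1-\rho)\min_{j\in\Cc}\bar\omega_j/c_j$ and
\begin{align}\label{eq:tuning}
  \thr_i=\rho\bar\omega_i+(1-\varepsilon)\sigma c_i,\qquad
  \ell_i=\rho\bar\omega_i+\sigma c_i .
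\end{align}
Then $\ell_i\leqslant\bar\omega_i$. With
$q_i\triangleq E_i\omega_i+(L\theta)_i-p_i$ and any gain $\gamma_i>0$,
the law is
\begin{align}\label{eq:law}
  u_i=
  \begin{cases}
    \min\big\{0,\gamma_i\frac{\ell_i-\omega_i}{\omega_i-\thr_i}+q_i\big\}
    & \omega_i>\thr_i,\\
    0 & |\omega_i|\leqslant\thr_i,\\
    \max\big\{0,\gamma_i\frac{\ell_i+\omega_i}{\omega_i+\thr_i}+q_i\big\}
    & \omega_i<-\thr_i .
  \end{cases}
\end{align}
Once the scalars $\rho$, $\varepsilon$ and $\sigma$ are agreed upon,
bus $i$ measures only its frequency, its injection, and the flows on
its lines.

\begin{proposition}\longthmtitle{Cost of the distributed
    controller}\label{prop:controller}
  On every network $\Pc$, the
  controller~\eqref{eq:tuning}--\eqref{eq:law} is well defined, has
  preview $0$, and is
  $R^*(\rho,\kappa(\Pc))/(1-\varepsilon)$-competitive at level $\rho$.
  The cost inequality also holds for $J_T$, for every $T\geqslant0$.
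\end{proposition}
\begin{proof}
  We recall why the closed loop is well posed and safe,
  cf.~\cite{ZC19}. As $|\omega_i|$ decreases to $\thr_i$, the
  fractions in~\eqref{eq:law} diverge while $q_i$ stays locally
  bounded. So $u_i$ vanishes near the switching surfaces and is
  locally Lipschitz in the state. If $\omega_i>\ell_i$, then
  $M_i\dot\omega_i=u_i-q_i<0$, and symmetrically if
  $\omega_i<-\ell_i$. Hence $|\omega_i|\leqslant\ell_i$ is preserved.
  In this region $|u_i|\leqslant|q_i|$, so the unique solution exists
  for all time.

  Thus $u$ is $1$-safe and satisfies~\eqref{eq:deadband}. For any
  $\rho$-safe $v$, Lemma~\ref{lem:upper} gives
  \begin{align*}
    (1-\varepsilon)\sigma J_T(u)\leqslant
    \sum_{i\in\Cc}(\sigma c_i+2\rho\bar\omega_i)\int_0^T|v_i| .
  \end{align*}
  By~\eqref{eq:kappa},
  $\bar\omega_i\leqslant\kappa(\Pc)\sigma c_i/(1-\rho)$. So the
  right-hand side is at most $\sigma R^*(\rho,\kappa(\Pc))J_T(v)$.
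\end{proof}

\begin{theorem}\longthmtitle{Optimal competitive
    ratio}\label{thm:main}
  Consider the dynamics~\eqref{eq:swing} with the
  cost~\eqref{eq:kappa}. Let $\rho\in(0,1)$ and $H\in[0,\infty)$.
  \begin{enumerate}
  \item On every network $\Pc$ and for every
    $R>R^*(\rho,\kappa(\Pc))$, the distributed
    controller~\eqref{eq:tuning}--\eqref{eq:law} with
    $\varepsilon=1-R^*(\rho,\kappa(\Pc))/R$ is $R$-competitive at
    level~$\rho$.
  \item For every $\kappa\geqslant1$,
    \begin{align*}
      \sup_{\Pc:\ \kappa(\Pc)\leqslant\kappa}R_H(\Pc,\rho)
      =1+\frac{2\kappa\rho}{1-\rho}.
    \end{align*}
  \item On every network with $|\Cc|\geqslant2$,
    \begin{align*}
      \frac{2\rho}{1-\rho}\leqslant R_H(\Pc,\rho)
      \leqslant1+\frac{2\kappa(\Pc)\rho}{1-\rho},
    \end{align*}
    and $R_H(\Pc,1)=\infty$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Statement~(i) is Proposition~\ref{prop:controller}, and it implies
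  the upper bounds in~(ii) and~(iii). The lower bounds are
  Propositions~\ref{prop:sharp} and~\ref{prop:every}. A controller
  that is $R$-competitive at level $1$ is so at every level $\rho<1$.
  This would give $R\geqslant2\rho/(1-\rho)$ for all $\rho<1$, which
  is impossible.
\end{proof}

The value in~(ii) does not depend on $H$ and is approached without
communication. By~(iii), the margin in the benchmark cannot be
dispensed with. Also, when $\kappa(\Pc)=1$ and $|\Cc|\geqslant2$, the
network affects the optimal ratio by at most one.

For an illustration, take equal prices and the bounds $\pm0.2$\,Hz
used in~\cite{ZC18}. With thresholds at $\pm0.19$\,Hz, the
law~\eqref{eq:law} spends at most $10/3$ times the energy of any input
that holds the controlled buses within $\pm0.1$\,Hz. No controller
guarantees a ratio below $3$ on all networks, and none guarantees a
ratio below $2$ on any network with two or more controlled buses.

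\begin{remark}\longthmtitle{Frequency measurements suffice}
  {\rm Proposition~\ref{prop:controller} also holds for the law
    \begin{align*}
      u_i=-\gamma_i\operatorname{sgn}(\omega_i)
      \frac{\max\{0,|\omega_i|-\thr_i\}}{\ell_i-|\omega_i|},
    \end{align*}
    defined for $|\omega_i|<\ell_i$. Indeed, $\omega_iu_i\leqslant0$,
    so $\omega^TM\omega+\theta^TL\theta$, and with it $q_i$, is
    bounded on bounded time intervals. Hence $|\omega_i|$ cannot
    approach $\ell_i$ in finite time, and~\eqref{eq:deadband}
    holds.}\oprocend
\end{remark}

\begin{remark}\longthmtitle{Governor dynamics}
  {\rm Suppose that some buses receive an additional power $p_i^m$
    with $T_i\dot p_i^m=-p_i^m-k_i\omega_i$ and $T_i,k_i>0$, and
    subtract $p_i^m$ from $q_i$. Let $\tilde p_i$ be the difference of
    $p_i^m$ between the two trajectories. Adding
    $\sum_iT_i\tilde p_i^2/(2k_i)$ to $W$ preserves
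    $\dot W\leqslant e^Td$. So Lemma~\ref{lem:upper} and
    Proposition~\ref{prop:controller} hold with the same
    constants.}\oprocend
\end{remark}

\begin{remark}\longthmtitle{Quadratic cost}
  {\rm If $J$ is replaced by $\sum_ic_i\int u_i^2$ and $\rho>1/3$,
    then on no network does a controller with preview $0$ have a
    finite ratio. To see this, fix $i\in\Cc$ and define $f$ as in the
    proof of Proposition~\ref{prop:every}, with $z_i=\bar\omega_i$ and
    $z_j=0$ otherwise. Use $(p,v)=(\rho f,-2\rho f)$ on $[0,1)$. As
    before, this forces $u=0$ there, so $e_i(1)=2\rho\bar\omega_i$. On
    $[1,1+h]$, let $v=0$ and choose $p$ so that $\omega_i^v$ rises
    linearly from $-\rho\bar\omega_i$ to $\rho\bar\omega_i$, with the
    other entries of $\omega^v$ constant. The cost of $v$ does not
    depend on $h$. A finite ratio would then give
    $\int_1^{1+h}|u_j|=O(\sqrt h)$ for all $j$. By~\eqref{eq:error},
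    $\omega^u_i(1+h)\to3\rho\bar\omega_i>\bar\omega_i$ as $h\to0$,
    which violates invariance.}\oprocend
\end{remark}

\subsection{Robustness to nonlinear power flows}
Now replace $L\theta$ by $D^TY_b\sin\lambda$, where
$\lambda\triangleq D\theta$, both in~\eqref{eq:swing} and in $q_i$.
The first part of the proof of Proposition~\ref{prop:controller} is
unchanged, so~\eqref{eq:deadband} and~\eqref{eq:supply} still hold.
However, the energy of the difference of two trajectories can now grow
even when $d=0$. We control this growth under the following
conditions.

\begin{assumption}\longthmtitle{Operating range}\label{as:range}
  There are $\bar\lambda\in[0,\pi/2)$ and $\nu,\Theta\geqslant0$ such
  that, on $[0,T]$,
  \begin{enumerate}
  \item $|\lambda_l^u|,|\lambda_l^v|\leqslant\bar\lambda$ and
    $|\dot\lambda_l^v|\leqslant\nu$ for every line $l$;
  \item $|\phi_i-\phi_j|\leqslant\Theta$ for all $i,j\in\mathcal{I}$;
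  \item $E_i\geqslant\zeta M_i$ for all $i\in\mathcal{I}$, where
    $\zeta\triangleq\frac{\nu}{2}\tan\bar\lambda$.
  \end{enumerate}
\end{assumption}

The first two conditions are hypotheses on the trajectories, which the
controller does not enforce.

\begin{proposition}\longthmtitle{Cost under sinusoidal
    flows}\label{prop:nonlinear}
  In the nonlinear model, let $u$ be generated
  by~\eqref{eq:tuning}--\eqref{eq:law}, let $v$ be $\rho$-safe, and
  let Assumption~\ref{as:range} hold. Then, with
  $\varepsilon'\triangleq\zeta\Theta/(\sigma\min_{i\in\Cc}c_i)$,
  \begin{align*}
    (1-\varepsilon-\varepsilon')J_T(u)\leqslant
    \big(R^*(\rho,\kappa(\Pc))+\varepsilon'\big)J_T(v).
  \end{align*}
\end{proposition}
\begin{proof}
  For each line $l$, with susceptance $b_l$, let
  $\delta_l=\lambda^u_l-\lambda^v_l$ and
  $s_l=\sin\lambda^u_l-\sin\lambda^v_l$. Then $\dot\delta=De$ and
  $M\dot e=-Ee-D^TY_bs+d$. The function
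  \begin{align*}
    U=\sum_lb_l\big(\cos\lambda_l^v-\cos\lambda_l^u
    -\delta_l\sin\lambda_l^v\big)
  \end{align*}
  is nonnegative, because $-\cos$ is convex on
  $[-\bar\lambda,\bar\lambda]$. For $W=\frac12e^TMe+U$,
  differentiation gives
  \begin{align*}
    \dot W=e^Td-e^TEe
    +\sum_lb_l\dot\lambda_l^v\big(s_l-\delta_l\cos\lambda^v_l\big).
  \end{align*}
  By Taylor's theorem,
  $|s_l-\delta_l\cos\lambda_l^v|\leqslant\frac12\delta_l^2\sin\bar\lambda$
  and $\delta_ls_l\geqslant\delta_l^2\cos\bar\lambda$. So the last sum
  is at most $\zeta\sum_lb_l\delta_ls_l$.

  Let $\varphi=\phi-(\ones^TE\phi/\ones^TE\ones)\ones$. Then
  $\ones^TE\varphi=0$, $D\varphi=\delta$ and
  $|\varphi_i|\leqslant\Theta$. Moreover, $\dot\varphi$ is the
  $E$-orthogonal projection of $e$ onto $\{z:\ones^TEz=0\}$. In
  particular, $\varphi^TE\dot\varphi=\varphi^TEe$. Thus
  $Z=\varphi^TMe+\frac12\varphi^TE\varphi$ satisfies
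  \begin{align*}
    \dot Z=\dot\varphi^TMe-\sum_lb_l\delta_ls_l+\varphi^Td .
  \end{align*}
  Since $\zeta M_i\leqslant E_i$, the Cauchy--Schwarz inequality gives
  \begin{align*}
    \zeta\dot\varphi^TMe\leqslant
    (\dot\varphi^TE\dot\varphi)^{1/2}(e^TEe)^{1/2}\leqslant e^TEe .
  \end{align*}
  Hence $V=W+\zeta Z$ satisfies
  \begin{align*}
    \dot V\leqslant(e+\zeta\varphi)^Td\leqslant
    e^Td+\zeta\Theta\sum_{i\in\Cc}(|u_i|+|v_i|).
  \end{align*}
  Also, $V(0)=0$ and
  \begin{align*}
    V={}&\tfrac12(e+\zeta\varphi)^TM(e+\zeta\varphi)\\
    &+\tfrac{\zeta}{2}\varphi^T(E-\zeta M)\varphi+U\geqslant0 .
  \end{align*}
  Integrate over $[0,T]$, bound $e^Td$ by~\eqref{eq:supply} as in
  Proposition~\ref{prop:controller}, and use
  $\zeta\Theta\leqslant\varepsilon'\sigma c_i$.
\end{proof}

\section{Conclusions}
For linearized power networks with unsaturated actuators and priced
control energy, we have shown that the optimal worst-case ratio
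against a clairvoyant benchmark with bounds shrunk by $\rho$ is
$1+2\kappa\rho/(1-\rho)$. A local barrier controller with
price-dependent thresholds approaches this value, and neither
communication nor a finite forecast window lowers it. The lower bounds
use the full freedom of the linear model, including large injections,
large angles, and large frequency excursions at uncontrolled buses.
They therefore leave room for coordination to help on restricted
families of injections, such as step contingencies, although the upper
bound limits the gain there too. It remains open to find the optimal
ratio for such families, to treat input saturation and frequency
bounds at uncontrolled buses, and to determine how far the conditions
in the nonlinear case can be relaxed.

\end{document}
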